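# On Plug-in Bandwidth Selectors for Densities of Inhomogeneous Smoothness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider estimation of the MISE-optimal bandwidth of a kernel density estimator with a smooth nonnegative kernel. The density has compact support and lies in a Besov ball with integrability index $1\le p\le2$, which gives its second derivative $L^2$ smoothness $\nu>0$. The minimax relative rate is found for every $(\nu,p)$, logarithmic factors included. It is attained by a plug-in rule that first screens the coefficients of the density in a sufficiently regular wavelet basis. When $p<2$, $\nu<9/4$ and $2\nu+1/p>1$, this rate is faster by a power of $n$ than the Hall–Marron rate, which remains a mean square lower bound for rules that plug in a quadratic statistic. A version requiring no knowledge of the ball loses at most a factor $(\log\log n)^2$ in probability, and it is asymptotically normal with the Fan–Marron variance when $\nu>5/2-1/(2p)$.

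## 1. Introduction

The accuracy of a data-driven bandwidth depends on the smoothness of the unknown density $f$. Suppose that $f$ has compact support and that $f''$ has Hölder smoothness $\nu$. Sharpening a result of Park and Marron (1990), Park (1989) showed that the plug-in selector has relative error of order $n^{-4\min(\nu,1)/13}$.

Faster selectors for smoother densities were given by Sheather and Jones (1991), and root-$n$ selectors by Hall, Sheather, Jones and Marron (1991), Jones, Marron and Park (1991) and Chiu (1991). Fan and Marron (1992) found the smallest possible asymptotic variance. For Hölder classes the benchmark is $n^{-\rho}$ with

$$\rho=\min\Big\{\frac12,\ \max\Big(\frac1{10},\frac{4\nu}{4\nu+9}\Big)\Big\}; \tag{1.1}$$

see Hall and Marron (1991), and Bickel and Ritov (1988) for the underlying functional $\int (f'')^2$. Recently Kabgani and Lotfian (2026) proved consistency of a plug-in rule assuming only that $f''$ exists in the weak $L^2$ sense.

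These results make no use of how the roughness of $f$ is distributed in space. Splines, beta densities and densities with a few cusps are rough only at isolated points. Such behaviour is described by Besov balls with index $p<2$. For estimating the squared norm of a Gaussian mean over these balls, Cai and Low (2005) discovered that thresholding beats every quadratic rule.

In this paper we determine the minimax rate of bandwidth selection for compactly supported densities in Besov balls with $1\le p\le 2$, $\nu>0$, and kernels satisfying (A1) below. The case $p=2$ returns (1.1) and is not claimed as new. For $p=1$ the exponent is larger than (1.1) at every $\nu<9/4$. In that case the rate $n^{-4/13}$ is passed once $\nu>8/9$, and the Fan–Marron variance is attained once $\nu>2$.

Thresholds that grow with the level, the sparse mixture prior and the argument against quadratic rules are adapted from Cai and Low (2005). The present functional is not diagonal in a wavelet basis, and the noise in each coefficient depends on $f$. The functional also weights high frequencies, by weights that change with $n$. This produces three sparse zones which are absent from their problem; related logarithmic effects for sparse vectors appear in Collier, Comminges and Tsybakov (2017).

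The selectors are defined in section 2 and the theorems are stated in section 3. Quadratic plug-in rules are treated in section 4, and section 5 contains the proofs.

## 2. Plug-in and Screened Plug-in Bandwidth Selectors

Let $X_1,\dots,X_n$ be independent with density $f$, and let $\hat f_h(x)=(nh)^{-1}\sum_iK\{(x-X_i)/h\}$. The target $h_{\rm MISE}$ is any minimizer of $\mathrm{MISE}(h)=E\int(\hat f_h-f)^2$. Write $R(u)=\int u^2$ and $\sigma_K^2=\int x^2K(x)dx$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathbb R)$.

The selector $\hat h_{PI}$ of Park and Marron (1990) solves $nh^5\sigma_K^4R(f'')=R(K)$, with $R(f'')$ replaced by a kernel estimate. This equation is too rough for our purpose. Like Chiu (1991) and Hall, Marron and Park (1992), we work with the exact bias instead. Let $\kappa$ be the characteristic function of $K$ and put

$$g(u)=-2u\kappa'(u)\{1-\kappa(u)\}.$$

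Let $G_h$ be the operator that multiplies Fourier transforms by $h^{-4}g(ht)$, and define

$$\theta(h)=\langle f,G_hf\rangle,\qquad \Psi(h)=nh^5\theta(h).$$

Lemma 5.1 shows that $h_{\rm MISE}$ solves $\Psi(h)=R(K)$ up to a negligible error. It remains to estimate $\theta(h)$.

Fix an integer $M\ge6$. Take a compactly supported scaling function $\varphi$ and wavelet $\psi$ of class $C^M$ that generate an orthonormal basis, with $\psi$ orthogonal to polynomials of degree less than $M$ (Daubechies (1992)). Denote the basis by $\{\psi_\lambda\}$. Level $j\ge0$ consists of the functions $2^{j/2}\psi(2^jx-k)$, and the translates of $\varphi$ are added to level $0$.

Throughout, $j$ denotes the level of $\lambda$, and $I_\lambda$ is the smallest closed interval supporting $\psi_\lambda$. Put $c_\psi=\max(\|\varphi\|_\infty,\|\psi\|_\infty)$ and

$$\beta_\lambda=\langle f,\psi_\lambda\rangle,\qquad W_\lambda=W_j=\min(2^{4j},\,n2^{-j}).$$

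For a finite index set $S$ let

$$b(S)=\sum_{\lambda\notin S}W_\lambda\beta_\lambda^2,\qquad v(S)=n^{-1}\Big(\sum_{\lambda\in S}W_\lambda^2\Big)^{1/2}.$$

These measure the bias and the noise of an estimator built on $S$.

Split the sample into three parts whose sizes differ by at most one. Each of the following steps uses a different part, and $m$ denotes the size of the part in use.

**Step 1 (screening).** Let $\tilde\beta_\lambda$ be the mean of the $\psi_\lambda(X_i)$, and let $N_\lambda$ be the number of observations in $I_\lambda$. Put $j_n=\lfloor\frac13\log_2n\rfloor$. For $0\le J\le j_n$, let $S_J$ consist of the $\lambda$ with $j\le j_n$, $N_\lambda\ge1$ and

$$m\tilde\beta_\lambda^2\ge\tau_jc_\psi^2(1+2^jN_\lambda/m),\qquad \tau_j=56\max(j-J,0). \tag{2.1}$$

The sets $S_J$ are finite and increase with $J$.

**Step 2 (choice of $J$).** Let $k_n$ be the smallest odd integer exceeding $24\log\log n$, and let $\ell_n=k_n^2$. Divide the second part into $k_n$ blocks of nearly equal size. For $J<J'$, compute in each block the U-statistic with kernel $\sum_{\lambda\in S_{J'}\setminus S_J}W_\lambda\psi_\lambda(x)\psi_\lambda(y)$, and let $\hat Q_{JJ'}$ be the median of these values. Set

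$$\hat J=\min\{J:\ \hat Q_{JJ'}\le\ell_nv(S_{J'})\text{ for all }J<J'\le j_n\}.$$

This is the method of Lepski (1990), combined with the median device of Nemirovsky and Yudin (1983).

**Step 3 (estimation).** With $S=S_{\hat J}$, let $U_S(h)$ be the U-statistic with kernel

$$\sum_{\lambda\in S}\{\psi_\lambda(x)G_h\psi_\lambda(y)+G_h\psi_\lambda(x)\psi_\lambda(y)\}-\sum_{\lambda,\lambda'\in S}\langle\psi_\lambda,G_h\psi_{\lambda'}\rangle\psi_\lambda(x)\psi_{\lambda'}(y). \tag{2.2}$$

This is a projection estimator of the type studied by Laurent (1996), here built on a screened set.

Now rotate the roles of the three parts cyclically. Let $\hat\theta(h)$ be the average of the three resulting statistics, weighted by the sizes of the parts used in Step 3, and let $\hat\Psi(h)=nh^5\hat\theta(h)$. The selector is the smallest minimizer of $|\hat\Psi(h)-R(K)|$ over

$$\mathcal H(A)=[A^{-1}n^{-1/5},\,An^{-1/5}].$$

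The *adaptive* selector $\hat h_{\rm ad}$ takes $A=\log n$. It uses no information about $f$, not even its support. The *tuned* selector $\hat h_{\rm tun}$ takes a constant $A$ and replaces $\hat J$ by a nonrandom $J_n$.

## 3. The Theorems

We first recall the result to be improved.

**Theorem 3.1 (Park (1989)).** *Let $K$ be a compactly supported symmetric density with four Hölder continuous derivatives. Let $f$ have compact support, and let $f''$ have Hölder smoothness $\nu>0$. Then $\hat h_{PI}/h_{\rm MISE}-1=O_P(n^{-4\nu/13})$ if $\nu\le1$. If $\nu>1$, then $n^{4/13}(\hat h_{PI}/h_{\rm MISE}-1)$ has a normal limit with nonzero mean.*

Our conditions are the following.

**(A1)** $K$ is a symmetric probability density with $R(K)<\infty$ and $\sigma_K^2<\infty$, and $|u\kappa'(u)|+|u^2\kappa''(u)|=O(1/|u|)$ as $|u|\to\infty$.

**(A2)** $1\le p\le2$ and $0<\nu\le M-3$, where $M$ may be chosen as large as desired. We write $s=\nu+2$ and $q=2s+1/p$.

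**(A3)** $f$ belongs to the class $\mathcal F=\mathcal F(\nu,p,L)$ of densities supported in $[-L,L]$ such that

$$\Big(\sum_{\lambda\text{ at level }j}|\beta_\lambda|^p\Big)^{1/p}\le L2^{-js}\qquad\text{for all }j\ge0 .$$

Condition (A1) holds for the kernels of Theorem 3.1, and also for the Gaussian and biweight kernels. Condition (A3) describes a ball in the Besov space $B^{s+1/p-1/2}_{p,\infty}$. A density as in Theorem 3.1, with $\nu\le M-3$, lies in $\mathcal F(\nu,2,L)$ for some $L$, because its coefficients are $O(2^{-j(s+1/2)})$.

Define the rate $r_n$ by the following table.

| Zone | Range | $r_n$ |
|---|---|---|
| I | $q\le5$ | $n^{-1/10}$ |
| II | $5<q\le9$, $sp>4$ | $n^{-1+9/(2q)}$ |
| III | $q>5$, $sp=4$ | $n^{-1+p/2}(\log n)^{2-p/2}$ |
| IV | $sp<4$, $s\ge5/2$ | $(\log n/n)^{1-2/s}$ |
| V | $q>5$, $sp<4$, $s<5/2$ | $n^{(4-sp)/5}(\log n/n)^{1-p/2}$ |
| VI | $q>9$ | $n^{-1/2}$ |

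Since $sp\le4$ implies $q\le9$, the zones partition the range (A2). Let $n^{-\rho(\nu,p)}$ be $r_n$ without its logarithmic factor. The formulas agree on the boundaries between zones. Hence $\rho(\nu,p)$ is continuous, is at most $1/2$, and is nonincreasing in $p$. The value $\rho(\nu,2)$ is (1.1).

**Theorem 3.2.** *Assume (A1)–(A3).*

*(a) There are $J_n$, $A$ and $C$, depending only on $K$, the basis and $(\nu,p,L)$, such that for large $n$*

$$\sup_{f\in\mathcal F}E(\hat h_{\rm tun}/h_{\rm MISE}-1)^2\le Cr_n^2 .$$

*(b) If $L$ exceeds a constant $L_0$ depending only on the basis, then for some $c>0$*

$$\liminf_{n\to\infty}\ \inf_{\tilde h}\ \sup_{f\in\mathcal F}P(|\tilde h/h_{\rm MISE}-1|\ge cr_n)>0,$$

*where the infimum is over all selectors.*

**Theorem 3.3.** *Assume (A1)–(A3).*

*(a) Uniformly over $\mathcal F$,*

$$\hat h_{\rm ad}/h_{\rm MISE}-1=\begin{cases}O_P\{(\log\log n)^2r_n\}&\text{in zones I and II},\\ O_P(r_n)&\text{in zones III–VI}.\end{cases}$$

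*(b) In zone VI, that is, when $\nu>5/2-1/(2p)$, we have for each $f\in\mathcal F$*

$$n^{1/2}(\hat h_{\rm ad}/h_{\rm MISE}-1)\Rightarrow N\Big(0,\ \frac4{25}\Big\{\frac{\int (f^{(4)})^2f}{R(f'')^2}-1\Big\}\Big).$$

The variance in (b) is the bound of Fan and Marron (1992). By Theorem 3.2(b), no selector is uniformly root-$n$ consistent when $q<9$ and $L>L_0$. For $p=1$ the condition in (b) is $\nu>2$, which is only slightly stronger than square integrability of $f^{(4)}$.

## 4. Class of Quadratic Plug-in Bandwidth Selectors

We next ask whether the new rates can be reached by a better choice of pilot kernel or pilot bandwidth. Consider the rules $\tilde h=\{R(K)/(n\tilde\theta)\}^{1/5}$, where

$$\tilde\theta=\frac1{n(n-1)}\sum_{i\ne i'}\Gamma_n(X_i,X_{i'}) \tag{4.1}$$

and $\Gamma_n$ is any nonrandom bounded symmetric function. This covers kernel estimates of $\sigma_K^4R(f'')$ of any order with nonrandom pilot bandwidth, with or without diagonal terms. It also covers projection estimates on a fixed index set. Put $\vartheta(f)=R(K)/(nh_{\rm MISE}^5)$, so that $\tilde\theta/\vartheta(f)=(h_{\rm MISE}/\tilde h)^5$.

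**Theorem 4.1.** *Assume (A1)–(A3) with $\nu<9/4$ and $L>L_0$. There is $c>0$ such that, for large $n$, every statistic (4.1) satisfies*

$$\sup_{f\in\mathcal F(\nu,p,L)}E\{\tilde\theta/\vartheta(f)-1\}^2\ge cn^{-2\rho(\nu,2)}.$$

The ratio $\hat h_{\rm tun}/h_{\rm MISE}$ is bounded away from $0$ and $\infty$. Theorem 3.2(a) therefore gives $E\{(h_{\rm MISE}/\hat h_{\rm tun})^5-1\}^2\le Cr_n^2$, which is a bound for the same loss. Moreover,

$$\rho(\nu,p)>\rho(\nu,2)\qquad\text{if }p<2,\ \nu<9/4,\ q>5 .$$

Indeed, if $\nu\le1/4$ then $\rho(\nu,2)=1/10$, while $\rho(\nu,p)>1/10$ whenever $q>5$. If $1/4<\nu<9/4$, then all $p$ near $2$ fall in zone II, where $\rho$ is strictly decreasing in $p$. Thus throughout this range every rule (4.1) is suboptimal by a power of $n$.

**Remark 4.1.** Let $f$ be a finite sum of a $C_c^\infty$ function and terms $\chi(x)(x-x_0)_\pm^{2+\alpha}$, with $\chi\in C_c^\infty$ and $0\le\alpha\le M-7/2$. By the vanishing moments of $\psi$, such a term has coefficients

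$$O\{2^{-j(\alpha+5/2)}(1+|k-2^jx_0|)^{2+\alpha-M}\}.$$

Hence $f\in\mathcal F(\alpha+1/2,1,L)$ for some $L$. The table compares the exponents guaranteed for such a density.

| $\alpha$ | Theorem 3.1 | (1.1) with $\nu=\alpha+1/2$ | Theorem 3.3 |
|---|---|---|---|
| $0$ | not covered | $2/11$ | $1/5$ |
| $1/2$ | $2/13$ | $4/13$ | $1/3$ |
| $1$ | $4/13$ | $2/5$ | $3/7$ |
| $8/5$ | $4/13$ | $14/29$ | $1/2$ |

In the first three rows our rate is the stated power of $\log n/n$. The Beta$(3,3)$ density belongs to the first row and the Beta$(4,4)$ density to the third.

**Remark 4.2.** Theorem 4.1 does not cover data-dependent pilots or truncated versions of (4.1). We do not claim that the factor $(\log\log n)^2$ in Theorem 3.3 is the best possible. The numerical constants in section 2 were chosen for the proofs and not for finite samples.

## 5. Proofs

Positive constants $c,C$ depend only on $K$, the basis and $(\nu,p,L)$, and $n$ is taken large. Bounds are uniform over $\mathcal F$ unless stated otherwise. We write $h_0=h_{\rm MISE}$, and $\|Z\|_*=(EZ^2)^{1/2}$ for a random variable $Z$.

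We use the wavelet characterization of Sobolev norms (Meyer (1992)):

$$\|u\|_{H^r}^2\asymp\sum_\lambda2^{2rj}\langle u,\psi_\lambda\rangle^2,\qquad|r|\le4. \tag{5.1}$$

Since $p\le2$, the sum of the $\beta_\lambda^2$ at level $j$ is at most $L^22^{-2js}$. So $\mathcal F$ is bounded in $H^{2+\min(\nu,1)/2}$, and in particular $\|f\|_\infty\le C$. At level $j$, at most $C2^j$ of the intervals $I_\lambda$ meet $[-L,L]$. Only these indices matter.

Put $g_1(u)=ug'(u)-4g(u)$. The operator $\dot G_h=h\,\partial G_h/\partial h$ has multiplier $h^{-4}g_1(ht)$. We have

$$ug'(u)=-2(u\kappa'+u^2\kappa'')(1-\kappa)+2u^2(\kappa')^2 .$$

As $u\to0$, $\kappa''(u)\to-\sigma_K^2$, $\kappa'(u)/u\to-\sigma_K^2$ and $\{1-\kappa(u)\}/u^2\to\sigma_K^2/2$. Together with (A1), this gives

$$|g(u)|+|g_1(u)|\le C\min(u^4,|u|^{-1}),\qquad \lim_{u\to0}\frac{g(u)}{u^4}=\sigma_K^4,\qquad\lim_{u\to0}\frac{g_1(u)}{u^4}=0. \tag{5.2}$$

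**Lemma 5.1.** *(a) There is a constant $A_0$ such that $h_0\in\mathcal H(A_0)$, and $\Psi(h_0)=R(K)+O(n^{-3/5})$.*

*(b) We have $c\le R(f'')\le C$. As $h\to0$, $\theta(h)-\sigma_K^4R(f'')\to0$ and $d\log\Psi/d\log h\to5$.*

**Proof.** Let $\phi$ be the characteristic function of $f$. Then

$$\mathrm{MISE}(h)=\frac{R(K)}{nh}+\frac1{2\pi}\int\big[\{1-\kappa(ht)\}^2-n^{-1}\kappa(ht)^2\big]|\phi(t)|^2dt .$$

For $|t|\le1/L$ we have $|\phi(t)|\ge\cos1>1/2$, so $R(f'')\ge c$. Since $K$ is a symmetric density, $c\min(u^2,1)\le1-\kappa(u)\le\sigma_K^2u^2/2$. It follows that

$$\mathrm{MISE}(n^{-1/5})\le Cn^{-4/5},\qquad \mathrm{MISE}(h)\ge\frac{R(K)}{nh}+c\min(h^4,1)-\frac Cn .$$

Hence minimizers exist, and all of them lie in some $\mathcal H(A_0)$. Differentiation gives

$$nh^2\,\mathrm{MISE}'(h)=\Psi(h)-R(K)-\frac{h^2}\pi\int t\kappa(ht)\kappa'(ht)|\phi(t)|^2dt .$$

The last term is $O(h^3)$, because $|\kappa'(u)|\le\sigma_K^2|u|$. This proves (a).

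The tails of $\int t^4|\phi|^2$ are uniformly small over $\mathcal F$. By (5.2), therefore, $\theta(h)-\sigma_K^4R(f'')\to0$ and $h\theta'(h)=\langle f,\dot G_hf\rangle\to0$. This proves (b). ∎

We shall use Hoeffding's decomposition. A U-statistic of $m$ observations with symmetric kernel $H$, regarded also as an integral operator, can be written as

$$U=\langle f,Hf\rangle+\frac2m\sum_i\{Hf(X_i)-\langle f,Hf\rangle\}+U^{(2)}. \tag{5.3}$$

The last two terms are centred and uncorrelated. Their variances are at most $C\|Hf\|^2/m$ and $C\|H\|_{HS}^2/m^2$ respectively, where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. Define

$$\Lambda^2=n^{-1}\sum_\lambda W_\lambda^2\beta_\lambda^2\,1\{n\beta_\lambda^2>1\}.$$

**Lemma 5.2.** *For a nonrandom finite set $S$ and any $A\ge1$,*

$$\Big\|\sup_{h\in\mathcal H(A)}|U_S(h)-\theta(h)|\Big\|_*\le CA^6\{b(S)+v(S)+\Lambda\}.$$

**Proof.** Put $\omega(t)=\min(t^4,n/|t|)$, and for $u\in L^2$ let $|u|_\gamma^2=\sum W_\lambda^\gamma\langle u,\psi_\lambda\rangle^2$, $\gamma=1,2$. Split $u$ into the levels with $2^j\le n^{1/5}$ and the rest. On the first piece use $\omega\le t^4$ and (5.1) with $r=2\gamma$. On the second use $\omega\le Cn(1+t^2)^{-1/2}$ and (5.1) with $r=-\gamma/2$. This shows that the Fourier transform $\hat u$ satisfies $\int\omega^\gamma|\hat u|^2\le C|u|_\gamma^2$. Hence any operator $T$ with a real even multiplier bounded in absolute value by $\omega$ satisfies

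$$|\langle u_1,Tu_2\rangle|\le C|u_1|_1|u_2|_1,\qquad\|Tu\|\le C|u|_2 . \tag{5.4}$$

Let $\Pi$ be the projection onto the span of $\{\psi_\lambda:\lambda\in S\}$, let $\Pi^\perp=I-\Pi$, and write $b,v$ for $b(S),v(S)$. With $T$ in place of $G_h$, the kernel (2.2) is that of

$$H=T-\Pi^\perp T\Pi^\perp=T\Pi+\Pi T\Pi^\perp .$$

By (5.4),

$$|\langle f,Hf\rangle-\langle f,Tf\rangle|\le Cb,\qquad \|H\|_{HS}\le3\|T\Pi\|_{HS}\le Cnv. \tag{5.5}$$

Separating the indices with $n\beta_\lambda^2\le1$ from the others gives

$$\|T\Pi f\|^2\le C\sum_{\lambda\in S}W_\lambda^2\beta_\lambda^2\le Cn(v^2+\Lambda^2).$$

A unit vector $u$ in the range of $\Pi$ has $|u|_1^2\le\max_SW_\lambda\le nv$. So the first inequality of (5.4) gives $\|\Pi T\Pi^\perp f\|^2\le Cnvb$. It now follows from (5.3) that $\|U-\langle f,Tf\rangle\|_*\le C(b+v+\Lambda)$.

For $h\in\mathcal H(A)$, (5.2) shows that the multipliers of $G_h$ and $\dot G_h$ are bounded by $CA^5\omega$. The function $Z=U_S-\theta$ is continuously differentiable, and $hZ'(h)$ is the same error with $\dot G_h$ in place of $G_h$. Finally,

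$$\Big\|\sup_{\mathcal H(A)}|Z|\Big\|_*\le\|Z(n^{-1/5})\|_*+\int_{\mathcal H(A)}\|hZ'(h)\|_*\frac{dh}h, \tag{5.6}$$

and $\int_{\mathcal H(A)}dh/h=2\log A$. ∎

The next lemma describes the effect of screening. Put

$$B_J=\sum_{\lambda:\,J<j\le j_n}W_\lambda\min(\beta_\lambda^2,\tau_j/n),\qquad V_J=n^{-1}\min(2^J,n^{1/5})^{9/2}.$$

Let $B_J'$ be the sum $B_J$ with each term divided by $\tau_j$.

**Lemma 5.3.** *For $0\le J\le j_n$,*

$$\|b(S_J)\|_*\le C(B_J+n^{-2/3}),\qquad\|v(S_J)\|_*\le C(V_J+B_J').$$

**Proof.** Let $\pi_\lambda=P(X_1\in I_\lambda)$, so that $\pi_\lambda\le C2^{-j}$. We bound $b(S_J)$ term by term, using Minkowski's inequality.

The levels $j>j_n$ contribute at most $Cn\sum_{j>j_n}2^{-5j}\le Cn^{-2/3}$.

An index with $j\le J$ is omitted only if $N_\lambda=0$. Since $\beta_\lambda^2\le C2^j\pi_\lambda^2$,

$$\|\beta_\lambda^21\{N_\lambda=0\}\|_*\le C2^j\pi_\lambda^2e^{-m\pi_\lambda/2}\le C2^jn^{-2}.$$

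As $W_j\le n2^{-j}$, these levels contribute at most $C2^{j_n}/n\le Cn^{-2/3}$.

If $J<j\le j_n$ and $\lambda$ is omitted, then (2.1) fails; this includes the case $N_\lambda=0$. Hence

$$\beta_\lambda^21\{\lambda\notin S_J\}\le2(\tilde\beta_\lambda-\beta_\lambda)^2+2m^{-1}\tau_jc_\psi^2(1+2^jN_\lambda/m).$$

We have $E(\tilde\beta_\lambda-\beta_\lambda)^4\le C(m^{-2}+2^jm^{-3})\le Cn^{-2}$ and $\|2^jN_\lambda/m\|_*\le C$. So the left side has norm at most $C\min(\beta_\lambda^2,\tau_j/n)$. This proves the first bound.

For the second, call an index with $J<j\le j_n$ *weak* if $n\beta_\lambda^2\le c_1\tau_j$, where $c_1=c_\psi^2e^{-4}/4$, and *strong* otherwise. We claim that

$$P(\lambda\in S_J)\le3e^{-\tau_j/8}\qquad\text{for weak }\lambda. \tag{5.7}$$

We may assume $\pi_\lambda>0$. Write $N=N_\lambda$ and $Y=m\tilde\beta_\lambda/(c_\psi2^{j/2})$. Given $N$, the variable $Y$ is a sum of $N$ independent terms in $[-1,1]$, each with mean $\eta=\beta_\lambda/(c_\psi2^{j/2}\pi_\lambda)$. Condition (2.1) reads $Y^2\ge\tau_j(N+m2^{-j})$. It therefore forces

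$$|Y-N\eta|\ge\tfrac12(\tau_jN)^{1/2}\qquad\text{or}\qquad N|\eta|\ge\tfrac12(\tau_jm2^{-j})^{1/2}.$$

Given $N\ge1$, the first event has probability at most $2e^{-\tau_j/8}$ by Hoeffding's inequality. The second is empty if $\eta=0$. Otherwise it is $\{N\ge t\}$ with $t=(\tau_jm2^{-j})^{1/2}/(2|\eta|)$, and

$$EN/t=2m^{1/2}|\beta_\lambda|/(c_\psi\tau_j^{1/2})\le e^{-2}.$$

The binomial bound $P(N\ge t)\le(eEN/t)^t$ then gives $P(N\ge t)\le e^{-t}$. Also $t\ge\tau_j/2$, because $|\eta|\le1$ and $m2^{-j}\ge n^{2/3}/4\ge\tau_j$. This proves (5.7).

Since $e^7>2^9$, the weak indices and those with $j\le J$ contribute to $Ev(S_J)^2$ at most

$$Cn^{-2}\sum_jW_j^22^je^{-7\max(j-J,0)}\le Cn^{-2}\min(2^{9J},n^{9/5})=CV_J^2 .$$

The strong indices add to $v(S_J)$ at most $n^{-1}\sum_{\rm strong}W_\lambda\le CB_J'$. ∎

Now choose $J_n=j_n$ in zone I, $J_n=\lfloor q^{-1}\log_2n\rfloor$ in zones II and VI, and $J_n=0$ in zones III–V. Put

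$$D=\min\{n^{1/5},(n/\log n)^{1/(2s)}\}.$$

Summing the series shows that

$$r_n\asymp(\log n/n)^{1-p/2}\sum_{1\le2^j\le D}2^{j(4-sp)}\qquad\text{in zones III–V}. \tag{5.8}$$

**Lemma 5.4.** *We have $\|b(S_{J_n})\|_*+\|v(S_{J_n})\|_*+\Lambda\le Cr_n$. In zones III–V, $\|v(S_{J_n})\|_*\le Cr_n/\log n$. In zone VI, $\|b(S_{J_n})\|_*+\|v(S_{J_n})\|_*=O(n^{-1/2-\epsilon})$ for some $\epsilon>0$.*

**Proof.** Write $J=J_n$. By (A3), for $x>0$,

$$\sum_{\lambda\text{ at level }j}\min(\beta_\lambda^2,x)\le C\min\{x^{1-p/2}2^{-jsp},\,2^{-2js}\}. \tag{5.9}$$

In zone I, $B_J=B_J'=0$ and $V_J=n^{-1/10}$.

In zones II and VI we have $sp>4$, so

$$B_J'\le B_J\le C\sum_{j>J}2^{j(4-sp)}\{(j-J)/n\}^{1-p/2}\le Cn^{p/2-1}2^{J(4-sp)}\asymp n^{-1+9/(2q)}\asymp V_J .$$

In zone VI the exponent is less than $-1/2$.

In zones III–V, $V_0=1/n$ and $\tau_j\le C\log n$. By (5.8) and (5.9), the levels with $2^j\le D$ contribute at most $Cr_n$ to $B_0$. For the remaining levels, use $W_j\le n2^{-j}$ and the first entry in (5.9) if $D=n^{1/5}$. Otherwise use $W_j\le2^{4j}$ and the second entry. In either case the sum is geometric and is at most $C(\log n/n)^{1-p/2}D^{4-sp}\le Cr_n$.

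In $B_0'$, the levels with $2^j\le n^{1/20}$ contribute at most $C\sum2^{5j}/n\le Cn^{-3/4}$. All other levels have $\tau_j\ge c\log n$. Hence $B_0'\le Cr_n/\log n$. Lemma 5.3 now gives the assertions about $b$ and $v$.

Only levels with $2^j\le Cn^{1/(2s)}$ enter $\Lambda^2$, and each contributes at most $Cn^{-1}W_j^22^{-2js}$. If $s>4$, then $\Lambda\le Cn^{-1/2}$. If $s=4$, then $\Lambda\le C(\log n/n)^{1/2}$, which is at most $Cr_n$ because either $p=1$ (zone III) or $q<9$ (zone II). If $s<4$, then

$$\Lambda\le Cn^{-1/2}\min(n^{1/5},n^{1/(2s)})^{4-s}=Cn^{-\rho(\nu,1)}\le Cr_n .\qquad∎$$

**Lemma 5.5.** *With probability tending to one,*

$$b(S_{\hat J})+\ell_nv(S_{\hat J})\le4\min_J\{b(S_J)+\ell_nv(S_J)\}.$$

**Proof.** Condition on the part used in Step 1, and write $b_J,v_J$ for $b(S_J),v(S_J)$. For $J<J'$, each block statistic has mean $Q=b_J-b_{J'}$. Its kernel satisfies $\|Hf\|^2\le nv_{J'}Q$ and $\|H\|_{HS}\le nv_{J'}$. By (5.3) its variance is at most $C(k_nv_{J'}Q+k_n^2v_{J'}^2)$. So twice its standard deviation is at most

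$$Q/2+Ck_nv_{J'}\le(Q+\ell_nv_{J'})/2 .$$

By the inequalities of Chebyshev and Hoeffding,

$$|\hat Q_{JJ'}-Q|\le(Q+\ell_nv_{J'})/2 \tag{5.10}$$

except with probability $e^{-k_n/8}\le(\log n)^{-3}$. There are $O(\log^2n)$ pairs, so (5.10) holds for all of them with probability tending to one.

Work on this event and fix $J$. The case $\hat J=J$ is trivial. If $\hat J<J$, then $v_{\hat J}\le v_J$ and $\hat Q_{\hat JJ}\le\ell_nv_J$, so (5.10) gives $b_{\hat J}\le b_J+3\ell_nv_J$.

If $\hat J>J$, then $b_{\hat J}\le b_J$. By the minimality of $\hat J$, some $J'\ge\hat J$ has $\hat Q_{\hat J-1,J'}>\ell_nv_{J'}$. Then (5.10) gives $\ell_nv_{\hat J}\le\ell_nv_{J'}\le3b_{\hat J-1}\le3b_J$. ∎

**Proof of Theorem 3.2(a).** Let $\hat h$ be the selector on $\mathcal H(A)$, where $A_0\le A\le\log n$. By Lemma 5.1(b), $\Psi(\hat h)/\Psi(h_0)=(\hat h/h_0)^\gamma$ for some $\gamma\ge1$. Hence $|\hat h/h_0-1|\le C|\Psi(\hat h)-\Psi(h_0)|$. By definition, $|\hat\Psi(\hat h)-R(K)|\le|\hat\Psi(h_0)-R(K)|$. Lemma 5.1(a) now yields

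$$|\hat h/h_0-1|\le C\big\{|(\hat\Psi-\Psi)(\hat h)|+|(\hat\Psi-\Psi)(h_0)|+n^{-3/5}\big\}. \tag{5.11}$$

Take $A=A_0$. In each rotation the set $S_{J_n}$ is independent of the part used in Step 3. Apply Lemma 5.2 conditionally on this set, and then apply Lemma 5.4. ∎

**Proof of Theorem 3.3.** By Lemmas 5.4 and 5.5, in each rotation $b(S_{\hat J})+v(S_{\hat J})$ is $O_P(\ell_nr_n)$ in zones I and II, $O_P(r_n)$ in zones III–V, and $o_P(n^{-1/2})$ in zone VI.

First apply Lemma 5.2 conditionally, with $A=\log n$. By (5.11),

$$\hat h_{\rm ad}/h_0-1=O_P\{(\log n)^{11}\ell_nr_n\}=o_P(1).$$

So $\hat h_{\rm ad}\in\mathcal H(2A_0)$ with probability tending to one. A second application of Lemma 5.2, now with $A=2A_0$, together with (5.11) proves (a).

For (b), fix $f$. In zone VI we have $s>4$, so $f\in H^4$. Let $\bar\xi=n^{-1}\sum_i\{f^{(4)}(X_i)-R(f'')\}$, which has mean zero. We claim that

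$$\sup_{h\in\mathcal H(2A_0)}|\hat\theta(h)-\theta(h)-2\sigma_K^4\bar\xi|=o_P(n^{-1/2}). \tag{5.12}$$

Consider one rotation, condition on $S=S_{\hat J}$, and apply (5.3) with $T=G_h$ or $T=\dot G_h$. By (5.5), the bias and the term $U^{(2)}$ have conditional norm at most $C\{b(S)+v(S)\}=o_P(n^{-1/2})$.

In the linear term, $Hf=Tf-\Pi^\perp T\Pi^\perp f$. By (5.2) and dominated convergence, $\|G_hf-\sigma_K^4f^{(4)}\|$ and $\|\dot G_hf\|$ tend to zero uniformly on $\mathcal H(2A_0)$. By (5.4), for every fixed $j'$,

$$\|\Pi^\perp T\Pi^\perp f\|^2\le C\sum_{\lambda\notin S}W_\lambda^2\beta_\lambda^2\le C\{2^{4j'}b(S)+2^{j'(8-2s)}\}.$$

So this norm is $o_P(1)$, uniformly in $h$. Now apply (5.6) conditionally to

$$U_S(h)-\theta(h)-2\sigma_K^4m^{-1}\sum_i\{f^{(4)}(X_i)-R(f'')\},$$

where the sum is over the part used in Step 3. Taking the weighted average of the three rotations gives (5.12).

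By Lemma 5.1 and (5.12), the continuous function $\hat\Psi-R(K)$ changes sign on $\mathcal H(2A_0)$ with probability tending to one. In that case $\hat\Psi(\hat h_{\rm ad})=R(K)$, and so

$$\{5+o(1)\}\log\frac{\hat h_{\rm ad}}{h_0}=\log\frac{\Psi(\hat h_{\rm ad})}{\Psi(h_0)}=-\log\frac{\hat\theta(\hat h_{\rm ad})}{\theta(\hat h_{\rm ad})}+O(n^{-3/5})=-\frac{2\bar\xi}{R(f'')}+o_P(n^{-1/2}).$$

The central limit theorem completes the proof. ∎

For the lower bounds, fix a $C^\infty$ density $f_0$ that is supported in $[-1,2]$ and equals $1/2$ on $[0,1]$. Its coefficients are $O(2^{-j(M+1/2)})$. Hence there is $L_0$ such that $f_0\in\mathcal F(\nu,p,L_0-1)$ for all $(\nu,p)$ in (A2). Let $L>L_0$ and $h_*=h_0(f_0)$.

By Lemma 5.1, $h\Psi'(h)\asymp1$ on $\mathcal H(A_0)$. Also, for every $f\in\mathcal F$,

$$\Psi_f(h_*)-\Psi_f(h_0(f))=\Psi_f(h_*)-\Psi_{f_0}(h_*)+O(n^{-3/5}),$$

where the subscript shows the density. Therefore, for $x\ge0$,

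$$\theta_f(h_*)-\theta_{f_0}(h_*)\ge x-O(n^{-3/5})\quad\text{implies}\quad h_*/h_0(f)-1\ge cx-O(n^{-3/5}). \tag{5.13}$$

**Lemma 5.6.** *There is $\delta\in(0,1)$ with the following property. Let $u=\sum\zeta_\lambda\psi_\lambda$ involve only indices with $I_\lambda\subset[0,1]$ and $n^{1/10}\le2^j\le\delta n^{1/5}$. Suppose that the $\ell_p$ norm of its coefficients at each level $j$ is at most $2^{-js}$. Then $f_0+u\in\mathcal F$, and with $\Delta=\sum2^{4j}\zeta_\lambda^2$,*

$$h_*/h_0(f_0+u)-1\ge c\Delta-Cn^{-3/5}.$$

**Proof.** We have $\int u=0$ and $\|u\|_\infty\le C\sum2^{j(1/2-s)}\to0$, the sum being over the permitted levels. Hence $f_0+u\in\mathcal F$. With $G=G_{h_*}$, the change in $\theta(h_*)$ is $2\langle Gf_0,u\rangle+\langle u,Gu\rangle$. By (5.1) and (5.2),

$$|\langle Gf_0,u\rangle|\le C\|f_0\|_{H^8}\|u\|_{H^{-4}}\le Cn^{-(4+s)/10}\le Cn^{-3/5}.$$

By (5.2), $g(x)/x^4\ge\sigma_K^4/2-Cx^2$ for all $x\ne0$. Hence

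$$\langle u,Gu\rangle\ge\tfrac12\sigma_K^4R(u'')-Ch_*^2R(u''').$$

By (5.1), $R(u'')\ge c\Delta-C\|u\|^2$, where $\|u\|^2\le n^{-2/5}\Delta$. Similarly $h_*^2R(u''')\le C\delta^2\Delta$. Take $\delta$ small and use (5.13). ∎

**Proof of Theorem 3.2(b).** We construct a prior on $\mathcal F$ under which $h_*/h_0(f)\ge1+c_2r_n$ always holds, with $c_2>0$. Let $P_1$ be the resulting mixture law of the sample, and let $P_0$ be its law under $f_0$. We also arrange that $\mathcal E=E_0(dP_1/dP_0)^2$ is bounded.

This suffices. For $c=c_2/4$, no number is within relative distance $cr_n$ of both $h_*$ and $h_0(f)$. So the sum of the two error probabilities is at least $\int\min(dP_0,dP_1)\ge1/(2\mathcal E)$; see Tsybakov (2009), chapter 2.

In zones I–V we choose a set of levels, integers $n_j$ with $1\le n_j\le C2^{j/2}$, and an amplitude $\mu$. At each chosen level, form $n_j$ disjoint groups of wavelets supported in $[0,1]$, of a common size $d_j\ge c2^j/n_j$. Independently in each group, pick one wavelet at random and give it the coefficient $\pm\mu$ with a random sign. Let $u$ be the sum and let $f=f_0+u$. If $\tilde u$ is an independent copy of $u$, then

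$$\mathcal E=E(1+2\langle u,\tilde u\rangle)^n\le Ee^{2n\langle u,\tilde u\rangle}=\prod_j\Big\{1+\frac{\cosh(2n\mu^2)-1}{d_j}\Big\}^{n_j}\le\exp\Big\{C\cosh(2n\mu^2)\sum_jn_j^22^{-j}\Big\}.$$

*Zones I and II.* Use only the largest $j$ with $2^j\le\min(\delta n^{1/5},n^{1/q})$, and take $n_j=\lfloor2^{j/2}\rfloor$ and $\mu=n^{-1/2}$. Then $n_j^{1/p}\mu2^{js}\le2^{jq/2}n^{-1/2}\le1$, and $2^j\ge n^{1/10}$ because $q\le9$. So Lemma 5.6 applies, with $\Delta\asymp2^{9j/2}/n\asymp r_n$. The bound on $\mathcal E$ is a constant.

*Zones III–V.* Here $1/9\le1/q<\min\{1/5,1/(2s)\}$. Fix $a$ strictly between the last two numbers, and fix $\epsilon\in(0,1)$ with $2\epsilon<p(aq-1)$. Use all levels with $n^a\le2^j\le\delta D$, and take

$$\mu^2=\epsilon\log n/n,\qquad n_j=\lfloor(2^{js}\mu)^{-p}\rfloor .$$

Then $n_j\ge1$, because $D^s\mu\le1$, and $n_j^{1/p}\mu\le2^{-js}$. Also

$$\sum_jn_j^22^{-j}\le\sum_jn^p2^{-jpq}\le Cn^{-p(aq-1)},\qquad\cosh(2n\mu^2)\le n^{2\epsilon}.$$

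Hence $\mathcal E\to1$. Lemma 5.6 applies, and $\Delta\asymp\mu^{2-p}\sum_j2^{j(4-sp)}\asymp r_n$ by (5.8).

*Zone VI.* The function $f_0^{(4)}$ is not constant on $\{f_0>0\}$, since it vanishes on $(0,1)$ while $\int f_0^{(4)}f_0>0$. So there is a $C^\infty$ function $u$, with compact support in $\{f_0>0\}$, such that $\int u=0$ and $\langle f_0^{(4)},u\rangle>0$. Take the point mass at $f=f_0+n^{-1/2}u$, which lies in $\mathcal F$ for large $n$. Then $\mathcal E\le(1+C/n)^n$, and by (5.2)

$$\theta_f(h_*)-\theta_{f_0}(h_*)=n^{-1/2}\{2\sigma_K^4\langle f_0^{(4)},u\rangle+o(1)\}.$$

An application of (5.13) finishes the proof. ∎

**Proof of Theorem 4.1.** Since $\vartheta(f)\asymp1$, it is enough to bound the absolute error. Let $j$ be the largest integer with $2^j\le\min(\delta n^{1/5},n^{2/(4s+1)})$, and put $\mu=2^{j/4}n^{-1/2}$. Then $\mu\le2^{-js}$, $2^j\ge n^{1/10}$, and

$$\Delta=2^{4j}\mu^2=2^{9j/2}/n\asymp n^{-\rho(\nu,2)} .$$

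At least $c2^j$ wavelets at level $j$ are supported in $[0,1]$. For each of them, Lemma 5.6 shows that the densities $f_\pm=f_0\pm\mu\psi_\lambda$ lie in $\mathcal F(\nu,p,L)$ and satisfy $\vartheta(f_\pm)-\vartheta(f_0)\ge c_3\Delta$ for some $c_3>0$.

If the bias of $\tilde\theta$ exceeds $c_3\Delta/4$ in absolute value at $f_0$ or at one of these densities, the theorem follows. Otherwise, for each such $\lambda$,

$$\mu^2\langle\psi_\lambda,\Gamma_n\psi_\lambda\rangle=\tfrac12(E_{f_+}\tilde\theta+E_{f_-}\tilde\theta)-E_{f_0}\tilde\theta\ge c_3\Delta/2,$$

so that $\langle\psi_\lambda,\Gamma_n\psi_\lambda\rangle\ge c_32^{4j}/2$.

Let $\Gamma_n^{(2)}$ be the degenerate part of $\Gamma_n$ under $f_0$. It differs from $\Gamma_n$ by functions of one variable, and $\int\psi_\lambda=0$, so it satisfies the same inequalities. Since $f_0=1/2$ on $[0,1]$, Bessel's inequality gives

$$\mathrm{Var}_{f_0}(\tilde\theta)\ge\frac2{n^2}E_{f_0}\Gamma_n^{(2)}(X_1,X_2)^2\ge\frac1{2n^2}\sum_\lambda\langle\psi_\lambda,\Gamma_n^{(2)}\psi_\lambda\rangle^2\ge\frac{c\,2^{9j}}{n^2}=c\Delta^2 .\qquad∎$$
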